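# Private Evolution for Arbitrary Datasets: Discovering Every Cluster from Noisy Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Evolution (PE) builds differentially private (DP) synthetic data from noisy nearest-neighbor votes on generated samples. Its original convergence theorem requires every private point to be repeated many times, and its authors asked whether PE also discovers genuine clusters. We prove this for a variant of PE, with no assumption on the data beyond boundedness.

Consider $N$ points in a ball of diameter $D$ in $\mathbb R^d$, and a Gaussian privacy parameter $\mu$. In $\tilde O(d)$ iterations, the algorithm comes within $O(\lambda r)+\eta$ of every ball, of any radius $r$, that contains
$$O\Big(\sqrt{\log (D/\eta)}\,\big(\sqrt d+N^{O(1/\lambda^2)}\log^2N\big)/\mu\Big)$$
points. We also prove lower bounds for all algorithms that compose Gaussian histograms. The first term is optimal up to a constant, and a term $N^{\Omega(1/\lambda^2)}/\mu$ is necessary when $\mu$ is small.

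## 1 Introduction

PE (Lin et al., 2024) repeatedly asks a generative API for variations of its current samples. Each private point votes for its nearest variation, and the noisy counts decide which variations survive.

Lin et al. model the API as Gaussian perturbation. Their Theorem 2 gives Wasserstein convergence when each private point has $B=\tilde\Omega(\sqrt d/\varepsilon)$ identical copies. They expected PE to discover every cluster of that size in about $d$ iterations. They left open a proof, and the densest-ball algorithm that would follow from it.

To our knowledge, the best result in this direction is by McMillan et al. (2026). For the Gaussian API, it needs well-separated clusters of size about $\sqrt N$ and a warm start, and it loses a factor $d$ in the radius. The original question therefore remains:

> *Can noisy nearest-neighbor votes find every cluster of about $\sqrt d/\varepsilon$ points in an arbitrary dataset?*

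The contributions of this paper are as follows.

**(1) New algorithm (§4).** In *Branching PE*, a private point votes only within the class to which its earlier votes have led it. Some iterations split classes, and the others keep one winner per class.

**(2) Convergence on arbitrary data (§5).** We remove the multiplicity assumption. Separation, a warm start and knowledge of the radii are not needed.

**(3) Lower bounds (§5).** For cluster size $\tilde O(\sqrt d/\varepsilon)$, the best radius ratio that Gaussian histograms can guarantee for all $\varepsilon$ is $\Theta(1+\sqrt{\log N/\log d})$. Branching PE attains it.

The table compares guarantees for the Gaussian API with a constant number $L$ of variations. Here $J=\lceil\log_2(D/\eta)\rceil$ and $\mu\asymp\varepsilon/\sqrt{\log(1/\delta)}$.

| | Assumptions | Cluster size | Error at radius $r$ |
|---|---|---|---|
| Lin et al. | identical copies | $\sqrt{dJ\log N}/\mu$ | $\eta$, for $r=0$ only |
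| McMillan et al. | separation $\Omega(dr)$, known $r$, warm start | $\tilde O(d^{1/4}\sqrt{N/\varepsilon})$ | $O(dr)$ |
| Theorem 1 | none | $\sqrt J(\sqrt d+N^{O(1/\lambda^2)}\log^2N)/\mu$ | $O(\lambda r)+\eta$ |

## 2 Background and Related Work

**Differential privacy.** Neighboring datasets differ by the addition or removal of one point. An adaptive sequence of Gaussian mechanisms with $\ell_2$ sensitivities $\Delta_t$ and noise levels $\sigma_t$ is $\mu$-Gaussian DP ($\mu$-GDP) with $\mu^2=\sum_t\Delta_t^2/\sigma_t^2$ (Dong et al., 2022). For $0<\varepsilon\le\log(1/\delta)$, the choice $\mu=\varepsilon/(2\sqrt{\log(1/\delta)})$ gives $(\varepsilon,\delta)$-DP.

**Theory of PE.** González et al. (2025) prove a worst-case $W_1$ error of $\tilde O(dD(\varepsilon N)^{-1/d})$. McMillan et al. (2026) replace $d$ by intrinsic dimensions of the generator. Such rates need $N$ to be exponential in the dimension. Our bounds depend on the dataset and apply when $N$ is polynomial in $d$.

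McMillan et al. also show that standard selection rules can lose clusters, and they prove the cluster theorem in the table for a new rule. Humphries et al. (2026) adapt PE to $k$-means and study vote splitting experimentally.

**DP clustering.** Nissim et al. (2016) locate a cluster with ratio $O(\sqrt{\log N})$. Nissim and Stemmer (2018) and Kaplan and Stemmer (2018) combine locality-sensitive hashing (LSH) with noisy averages. They obtain a constant ratio at cluster size $\tilde O(N^a\sqrt d/\varepsilon)$ for fixed $a>0$. Ghazi et al. (2020) solve densest ball with ratio $1+\alpha$ and additive error $\tilde O(\sqrt d/\varepsilon)$. These algorithms use more than nearest-neighbor votes.

**Ideas taken from earlier work.** From the clustering papers we take LSH and the plan of grouping points in a random projection before locating centers. Humphries et al. also run PE in a projection. The one-step progress calculation for Gaussian variations follows Lin et al. Hashing by the best random direction is standard (Andoni et al., 2015), as is the greedy choice of disjoint balls (Mettu and Plaxton, 2003).

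The first term of our lower bound is the packing argument of Bun and Steinke (2016). For the second, we divide the Gaussian noise among parties, a device also used by Asi et al. (2026) for selection. We combine it with the noise operator, as in LSH lower bounds (O'Donnell et al., 2014).

## 3 Cluster Discovery via APIs

### 3.1 Motivation

Identical points always vote together, but a cluster of radius $r$ does not. At distance $s$ from the parent sample, a vote separates two of its points with probability roughly $r/s$. Halving $s$ takes about $d$ votes. Thus a cluster can start to fragment while still at distance about $dr$, and its fragments can fall below the noise level. Samples supported by other data can divide its votes further.

### 3.2 Problem Formulation

The private multiset $S$ lies in a public Euclidean ball $\Omega\subset\mathbb R^d$ of diameter $D$. Fix $0<\eta\le D/8$, an integer $B\le|S|$ and a number $L\ge3$ of variations. Let $J=\lceil\log_2(D/\eta)\rceil$, and let the integer $N$ be a public upper bound on $|S|$, $L$ and $J$. Logarithms are natural unless marked. The letters $C,c$ denote positive absolute constants that may change between occurrences.

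**Cluster discovery.** A set $Z$ *discovers clusters of size $B$ with ratio $\lambda$* if
$$\operatorname{dist}(y,Z)\le\lambda r+\eta$$
for every closed ball, with any center $y$ and radius $r\ge0$, that contains at least $B$ private points.

For $x\in S$, let $r_B(x)$ be the smallest radius of a ball around $x$ that contains at least $B$ private points. The multiplicity assumption implies $r_B\equiv0$. Write $\|r_B\|_p$ for the $L^p$ norm of $r_B$ under the uniform distribution on $S$.

### 3.3 Scope of This Work

**APIs.** We use the Gaussian model of Lin et al., with the variation degree chosen by the algorithm. RANDOM_API returns an arbitrary $z_0\in\Omega$, independent of the data. VARIATION_API$(z,v)$ returns a fresh sample from $\mathcal N(z,v^2I)$, which we call a variation of *degree* $v$.

**Access to the data.** A *class* is a region of space determined by the public transcript, and its *members* are the private points in it. In a *vote with noise $\sigma$*, each member chooses the nearest of the class's candidates, with ties broken by index. Each count receives independent $\mathcal N(0,\sigma^2)$ noise and is clipped at zero.

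This is the histogram of Lin et al., applied class by class as in their conditional algorithm. Here the classes come from earlier votes instead of labels.

## 4 Branching Private Evolution

The proofs fix a small absolute constant $\kappa$ and then a large absolute constant $A$. Given $1\le\lambda\le\sqrt{\log N}$, set
$$k=\lceil A\log N\rceil,\quad \Lambda=\sqrt{\log L},\quad L_b=\lceil e^{\lambda^2}\rceil,\quad h=\lceil k/\lambda^2\rceil,\quad s_j=16\lambda D\,2^{-j}.$$
Let $J_1$ be the least integer with $s_{J_1}\le\kappa\eta/(48\Lambda)$.

**Embeddings.** Put $n=\max\{d,\lceil k\log^2L\rceil\}$. If $d<n$, append $n-d$ coordinates, equal to zero on $S\cup\{z_0\}$. The algorithm perturbs these coordinates itself at each API call and deletes them from the output. Deleting them cannot increase distances.

Let $\Phi=\sqrt{n/k}\,\Pi$, where $\Pi$ is a $k\times n$ matrix with uniformly random orthonormal rows. A variation of degree $v\sqrt{k/n}$ is mapped by $\Phi$ to a variation of degree $v$ in $\mathbb R^k$. We can therefore describe Stage 1 directly in $\mathbb R^k$.

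**Migration.** This subroutine moves the sample $z$ of a class in $\mathbb R^q$.

> **MIGRATE$(z,s,M,\sigma)$.** Repeat $\lceil q/(\kappa^2\log M)\rceil$ times:
> 1. Draw $M$ variations of $z$ with degree $\kappa s\sqrt{\log M}/q$.
> 2. Hold a vote with noise $\sigma$.
> 3. Replace $z$ by the variation with the largest noisy count.

**Stage 1: branching in $\mathbb R^k$.** Make $k$ independent runs in parallel. Each begins with one level-0 class, the whole space, whose sample is $\Phi z_0$. For $j=0,\dots,J_1-1$, process each level-$j$ class, with sample $z$, as follows.

1. Draw one variation $z'$ of $z$ with degree $s_j/\sqrt k$. Call it the *probe*.
2. Start with the class as a single part, and hold $h$ *branching votes*. In each, every part votes with noise $\sigma_1$ on $L_b$ fresh variations of $z'$ with degree $s_je^{-k}$. Split the part according to the candidate chosen. Discard the new parts whose noisy count is at most $H$.
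3. Each surviving part becomes a level-$(j+1)$ class. Its *weight* is its count in the last branching vote. Its sample is the result of MIGRATE$(z,s_j,3,\sigma_1)$.

**Merging.** Consider a class of level $j\ge1$ with sample $z$. Call the closed ball of radius $4s_j$ around $z$ *certified* if the level-$j$ classes of the same run with samples within $3s_j$ of $z$ have total weight at least $B/4$.

Scan the certified balls of all runs by increasing radius. Keep each ball that is disjoint from those already kept.

**Stage 2: migration in $\mathbb R^n$.** The preimage under $\Phi$ of each kept ball is a new class. If the ball has radius $4s_j$, start from $z=z_0$ and run MIGRATE$(z,s,L,\sigma_2)$ for $s=D,D/2,\dots$, as long as $s\ge16\Lambda s_j/\kappa$. The final samples form the set $Z$.

**Output.** All private points vote on $Z$ with noise $\sigma_3$. Return $Z$ and the normalized histogram $\mathcal P$. If $Z$ is empty or all counts are zero, return $z_0$.

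### 4.1 Privacy Analysis

Stage 2 uses only scales $s>\eta/6$, so it uses at most $J+3$ of them. The two stages therefore take at most
$$T_1=J_1\big(h+\lceil k/(\kappa^2\log3)\rceil\big),\qquad T_2=(J+3)\lceil n/(\kappa^2\log L)\rceil$$
voting iterations. Set
$$\sigma_1=\sqrt{3kT_1}/\mu,\qquad\sigma_2=\sqrt{3T_2}/\mu,\qquad\sigma_3=\sqrt3/\mu,\qquad H=\sigma_1\sqrt k .$$

- **Step 1: Sensitivity.** Given the transcript, a point's class and vote depend on that point alone. It casts at most one vote per run in a Stage 1 iteration, and at most one vote in a later iteration. The sensitivities are $\sqrt k$ and $1$.
- **Step 2: Composition.** Since $kT_1/\sigma_1^2+T_2/\sigma_2^2+1/\sigma_3^2=\mu^2$, the transcript is $\mu$-GDP.
- **Step 3: API queries.** The queries are post-processing of the transcript, so the guarantee also holds against the API provider.

## 5 Convergence and Optimality

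**Convergence of Branching PE.**

**Theorem 1.** *Let $1\le\lambda\le\sqrt{\log N}$, and suppose that*
$$B\ \ge\ \frac{C\sqrt J}{\mu}\Big(\sqrt d+N^{C/\lambda^2}\log^2N\Big).\tag{1}$$
*Branching PE is $\mu$-GDP and uses $O\big(J(d/\log L+\log^2N)\big)$ iterations. For every dataset $S$, with probability at least $1-1/N$, we have $|Z|\le8|S|/B$ and*
$$\operatorname{dist}(x,Z)\le C\lambda\sqrt{\log L}\;r_B(x)+\eta\qquad\text{for all }x\in S.\tag{2}$$
*In particular, $Z$ discovers clusters of size $B$ with ratio $O(\lambda\sqrt{\log L})$.*

**Corollary 2.** *Under the same conditions, with probability at least $1-1/N$, for all $p\in[1,\infty)$,*
$$W_p(S,\mathcal P)\le C\lambda\sqrt{\log L}\,\|r_B\|_p+\eta+3D\Big(\frac{C\sqrt{\log N}}{\mu B}\Big)^{1/p}.$$
*If every point has multiplicity $B$ and the final counts are rounded to multiples of $B$, then $W_p(S,\mathcal P)\le\eta$ for all $p\in[1,\infty]$.*

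The last statement is the conclusion of Theorem 2 of Lin et al., with the rounding step as in González et al. That theorem needs $T\gg dJ/\log L+\log N$ and $B\gg\sqrt{T\log(TLN)}/\mu$.

To compare, let $d\ge\log^4N$ and $\lambda=\sqrt{\log N}$. Our iteration count then has the same order, and (1) becomes $B\ge C\sqrt{dJ}/\mu$. For constant $L$, this saves a factor $\sqrt{\log N}$ even under the multiplicity assumption.

Theorem 1 with $L=3$ also gives a densest-ball algorithm. If a ball of radius $r$ contains at least $B$ points, then a ball of radius $O(\lambda r)+\eta$ around some sample in $Z$ contains all of them. One additional use of the exponential mechanism selects a center from $Z$, losing $O(\log N/\varepsilon)$ points.

The proof has three parts. First, a constant fraction of a cluster falls into only $N^{O(1/\lambda^2)}$ fragments, however many levels it passes through. Second, these fragments need to exceed only the small noise of Stage 1. They are merged before Stage 2, so the two terms of (1) add instead of multiplying. Third, migration tolerates a constant fraction of wrong winners, which removes the factor $\sqrt{\log N}$.

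**Limits of Gaussian histograms.** A *histogram algorithm with budget $\mu$* runs for a fixed, arbitrary number of rounds. In round $t$, it uses earlier answers and data-independent randomness to choose a vector-valued map $F_t$ on $\Omega$. It then receives
$$\sum_{x\in S}F_t(x)+\mathcal N(0,I).$$
For every $x$ and every sequence of answers, it must satisfy $\sum_t\|F_t(x)\|^2\le\mu^2$.

A vote with noise $\sigma$ corresponds to $F_t(x)=e_{\mathrm{vote}(x)}/\sigma$. So the model covers PE under its standard privacy accounting, with any API, distance function and selection rule. It also covers Branching PE.

**Theorem 3.** *Let $d\ge9\log(10N)$, $\mu\ge N^{-1/2}$, $\lambda\ge1$ and $B\le N$. Suppose a histogram algorithm with budget $\mu$ outputs at most $N$ points. Suppose also that, on every dataset of at most $N$ points, it discovers clusters of size $B$ with ratio $\lambda$ with probability at least $2/3$. Then*
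$$B\ \ge\ \frac c\mu\Big(\sqrt{dJ}+\min\{N^{c/\lambda^2},\,1/\mu\}\Big).$$

Thus (1) is optimal up to a constant whenever its first term dominates.

Now let $J\le\operatorname{polylog}N$, and consider the cluster size $B=\sqrt d\operatorname{polylog}(N)/\mu$ proposed by Lin et al. Theorem 1 with $L=3$ achieves ratio $O(1+\sqrt{\log N/\log d})$. Conversely, at $\mu=N^{-1/2}$, Theorem 3 forces $N^{c/\lambda^2}\le d^{O(1)}$, so this ratio is best possible. A constant ratio for all privacy levels is therefore achievable exactly when $d=N^{\Omega(1)}$.

## 6 Limitations and Future Work

**Algorithms.** (1) Theorem 1 concerns a variant of PE, with inherited classes and a random projection. It makes no claim about the unmodified algorithm. (2) The proof uses isotropic Gaussian variations. McMillan et al. allow more general generators, and extending Theorem 1 to them is open.

**Lower bounds.** (1) The second term of Theorem 3 gives nothing new for constant $\mu$. We do not know whether the cap $1/\mu$ can be removed. (2) The second terms of the two theorems differ in the constant in the exponent and by a factor $\sqrt J\log^2N$. (3) The lower bound does not cover privacy analyses that rely on hiding small counts.

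## A Proofs of the Convergence Theorems

We use the following standard facts. For (F1)–(F4) see Boucheron et al. (2013), for (F5) O'Donnell (2014), and for (F6) Dasgupta and Gupta (2003).

- **(F1)** For $M\ge3$ independent standard Gaussians, $c_0\sqrt{\log M}\le\mathbb E\max_i\gamma_i\le\sqrt{2\log M}$ with $c_0>0$ absolute. The sub-Gaussian norm of $\max_i|\gamma_i|$ is $O(\sqrt{\log M})$.
- **(F2)** A 1-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2/2}$.
- **(F3)** $\Pr[|\chi_q^2-q|\ge u]\le2\exp(-c\min\{u^2/q,u\})$.
- **(F4)** A sum of $\ell$ martingale differences with conditional sub-Gaussian norms $O(1)$ is below $-u$ with probability at most $e^{-cu^2/\ell}$.
- **(F5)** For $\rho$-correlated standard Gaussian vectors, $\Pr[\gamma\in E,\gamma'\in E]\le\Pr[\gamma\in E]^{2/(1+|\rho|)}$.
- **(F6)** For fixed $u$, we have $\|u\|/2\le\|\Phi u\|\le2\|u\|$ except with probability $Ce^{-ck}$.

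### A.1 A Single Vote

Let $z_i=z+vw_i$, $i\in[M]$, be variations in $\mathbb R^q$, where $M\ge3$ and $\log M\le q$. For $x,y\ne z$, let $\theta$ be the angle between $x-z$ and $y-z$, and define
$$I(x)=\arg\max_i\langle x-z,w_i\rangle,\qquad R(x,y)=\#\{i:\langle y-z,w_i\rangle>\langle y-z,w_{I(x)}\rangle\}.$$
Thus $R(x,y)$ is the rank, counted from zero, that $y$ gives to the direction preferred by $x$. Given $y$ and the variations, it almost surely determines $I(x)$.

**Claim 1.**

(a) *The variation nearest to $x$ differs from $z_{I(x)}$ with probability at most $C\big(v\sqrt q\log M/\|x-z\|\big)^{1/2}$.*

(b) *If $\alpha:=\sqrt{\log M}\,\|x-y\|/\|x-z\|\le1/2$, then $\mathbb ER(x,y)\le C\alpha$.*

(c) $\Pr[I(x)=I(y)]\le M^{-\sin^2\theta/4}$.

*Proof.* Put $\gamma_i=\langle x-z,w_i\rangle/\|x-z\|$ and $I=I(x)$. For $t\ge0$, let $\nu(t)=\mathbb E\,\#\{i\ne I:\gamma_i>\gamma_I-t\}$. Shifting the mean of one coordinate at a time gives
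$$1+\nu(t)=\sum_i\Pr\big[\gamma_i+t>\max_{j\ne i}\gamma_j\big]=\sum_i\mathbb E\big[e^{t\gamma_i-t^2/2}\mathbf 1_{I=i}\big]=\mathbb Ee^{t\gamma_I-t^2/2}\le e^{t\sqrt{2\log M}}.\tag{3}$$
The last step uses (F2) and (F1).

(a) The nearest variation maximizes $\gamma_i-v(\|w_i\|^2-q)/(2\|x-z\|)$. If it is not $z_I$, the gap between the two largest $\gamma_i$ is at most $vQ/\|x-z\|$, where $Q=\max_i|\|w_i\|^2-q|$.

By (3), the gap is below $t$ with probability at most $\min\{1,\nu(t)\}\le Ct\sqrt{\log M}$. By (F3), $\mathbb EQ\le C\sqrt{q\log M}$. Markov's inequality bounds the probability in question by
$$Ct\sqrt{\log M}+\frac{Cv\sqrt{q\log M}}{t\|x-z\|}.$$
Take $t^2=v\sqrt q/\|x-z\|$.

(b) The angle $\theta$ is acute and $\sin\theta\le\|x-y\|/\|x-z\|\le1/2$. Hence $\sqrt{\log M}\tan\theta\le2\alpha$.

The normalized scores of $y$ are $\gamma_i\cos\theta+\zeta_i\sin\theta$, where the $\zeta_i$ are standard Gaussians independent of each other and of $\gamma$. An index $i\ne I$ counts towards $R(x,y)$ exactly when $\gamma_I-\gamma_i<(\zeta_i-\zeta_I)\tan\theta$. Let $\zeta_+$ be the positive part of a standard Gaussian. By (3),
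$$\mathbb ER(x,y)=\mathbb E\,\nu(\sqrt2\,\zeta_+\tan\theta)\le\mathbb Ee^{4\alpha\zeta_+}-1\le C\alpha .$$
The last step holds by convexity in $\alpha\in[0,1/2]$.

(c) Apply (F5), with $\rho=\cos\theta$, to each of the $M$ events "coordinate $i$ is the largest". The sum is at most $M^{-(1-|\rho|)/(1+|\rho|)}$, and $(1-|\rho|)/(1+|\rho|)\ge\sin^2\theta/4$. ∎

### A.2 Migration

**Claim 2.** *There is an absolute constant $\kappa>0$ with the following property. Let $M\ge3$ and $q\ge\log^3M$. Suppose a class has $m\ge\sigma\sqrt{\log M}/\kappa$ members, all within $s$ of $z$ and within $\kappa s/\sqrt{\log M}$ of each other. After MIGRATE$(z,s,M,\sigma)$, all members are within $s/2$ of $z$, except with probability $Ce^{-cq/\log M}$.*

*Proof.* Write $a=q/\log M$ and $v=\kappa s\sqrt{\log M}/q$, and assume $\kappa\le1/16$. Fix a member $y$. Let $\rho_t$ be its distance from the sample at the start of round $t$.

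*One round.* Condition on the past, and suppose $\rho_t\ge s/4$. In this step the constants do not depend on $\kappa$.

Every member $x$ has $\|x-z\|\ge s/8$. Since $q\ge\log^3M$, Claim 1(a,b) shows that $x$ votes for $z_{I(y)}$ except with probability $C\sqrt\kappa$. By Markov's inequality, at least $3m/4$ members do so, except with probability $C\sqrt\kappa$. By (F1) and Markov's inequality, all noise terms are below $m/4$ in absolute value, except with probability $C\kappa$. So the winning index $W$ equals $I(y)$ except with probability $C\sqrt\kappa$.

Let $\gamma_i=\langle y-z,w_i\rangle/\rho_t$ and $\xi_t=\gamma_W/\sqrt{\log M}$. We have
$$\gamma_W\ge\max_i\gamma_i-2\max_i|\gamma_i|\cdot\mathbf 1_{W\ne I(y)}.$$
By (F1) and Cauchy–Schwarz, $\xi_t$ has conditional mean at least $c_0-C\kappa^{1/4}$ and conditional sub-Gaussian norm $O(1)$.

Put $b=c_0/4$. Fix $\kappa\le b/8$ so small that this mean is at least $2b$. In rounds with $\rho_t<s/4$, set $\xi_t=2b$.

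*Many rounds.* We may assume that $a$ exceeds a large constant, since otherwise the claim is vacuous. There are $t_0=\lceil a/\kappa^2\rceil$ rounds. By (F4), each interval $U$ of rounds satisfies
$$\sum_{t\in U}\xi_t\ge b|U|-a$$
except with probability $\exp(-c(b|U|+a)^2/|U|)\le e^{-ca}$. By (F3), all the vectors $w_i$ satisfy $\|w_i\|^2\le2q$, except with probability $2t_0Me^{-cq}$. Since $M=e^{q/a}$, all these statements hold together except with probability $Ce^{-ca}$. Assume that they do.

When $\rho_t\ge s/4$,
$$\rho_{t+1}=\sqrt{\rho_t^2-2v\rho_t\gamma_W+v^2\|w_W\|^2}\le\rho_t-v\gamma_W+\frac{4v^2q}s=\rho_t-\frac{\kappa s}a(\xi_t-4\kappa).$$
Over an interval $U$ of such rounds, the change in distance is therefore at most $\kappa s-4\kappa^2s|U|/a$. If $U$ contained all $t_0$ rounds, the final distance would be negative. So some round starts with $\rho_t<s/4$.

Consider the last such round. It moves the sample by at most $v\sqrt{2q}\le2\kappa s$, and the remaining rounds add at most $\kappa s$ to the distance. Every member thus ends within $s/4+4\kappa s\le s/2$ of the sample. ∎

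### A.3 Proof of Theorem 1

Privacy was shown in §4.1. We have $J_1=O(J\log N)$ and $n=O(d+\log N\log^2L)$. This gives the iteration count, and also
$$H=O\big(\sqrt J\log^2N/\mu\big),\qquad\sigma_2\Lambda=O\big(\sqrt J(\sqrt d+\log^{3/2}N)/\mu\big).\tag{4}$$
When discussing Stage 1 and merging, we identify points with their images under $\Phi$.

**The good event.** A *failure* is a violation of one of the following statements.

- **(E1)** $\Phi$ preserves distances in $S\cup\{z_0\}$ within a factor 2.
- **(E2)** Noise terms are at most $H/2$ in absolute value in branching votes, and at most $\sigma_3\sqrt k$ in the final vote.
- **(E3)** Any members $x,y$ of a level-$j$ class with probe $z'$ satisfy $\|x-z'\|\ge s_j/2$ and $\sin\angle xz'y\ge\|x-y\|/(18s_j)$.
- **(E4)** In every branching vote, each member $x$ chooses the candidate $I(x)$.
- **(E5)** Two members of a level-$j$ class at distance more than $\kappa s_j/2$ do not end in the same surviving part.
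- **(E6)** Every call to MIGRATE that meets the hypotheses of Claim 2 meets its conclusion.

Until the first failure, the following invariant holds:

> $(\star)$ The members of a level-$j$ class are within $s_j$ of its sample. For $j\ge1$, their number is between $1/2$ and $3/2$ times its weight.

At level 0 this follows from (E1). For the inductive step, a surviving part has weight above $H$, so (E2) gives the size bounds. In particular, the part has at least $H/2\ge\sigma_1\sqrt{\log3}/\kappa$ members when $A$ is large. By (E5), its members have diameter at most $\kappa s_j/2$. So (E6) applies and gives $(\star)$ at level $j+1$.

By $(\star)$, a certified ball contains at least $B/8$ private points. The kept balls are disjoint, so $|Z|\le\min\{N,8|S|/B\}$.

Before the first failure, each instance of (E1)–(E6) is violated with probability at most $Ce^{-ck}$, with constants independent of $A$:

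- For (E1) use (F6), and for (E2) the Gaussian tail bound.
- For (E3), fix a plane through $x$, $y$ and the sample $z$. By $(\star)$ and (F3), except with probability $Ce^{-ck}$, the probe is at distance at least $s_j/2$ from this plane and within $3s_j$ of $x$ and $y$. Computing the area of the triangle $xz'y$ in two ways gives $9s_j^2\sin\angle xz'y\ge\|x-y\|s_j/2$.
- For (E4), use (E3) and Claim 1(a) with $v=s_je^{-k}$.
- For (E5), the sine is at least $\kappa/36$ by (E3). By Claim 1(c), the pair stays together with $I(x)=I(y)$ in all $h$ votes with probability at most $L_b^{-ch}\le e^{-ck}$.
- For (E6), use Claim 2 and $n/\log L\ge k$.

Until a failure, surviving parts are nonempty, so each run has at most $N$ of them at a time. Since $J,L_b\le N$, there are at most $(kN)^C$ instances in all. For large $A$, a failure therefore occurs with probability at most $1/(2N)$.

**Survival of a cluster.** Fix $x_0\in S$, and let $P$ consist of its $B$ nearest private points in the original space. Condition on $z_0$ and on a map $\Phi$ satisfying (E1). After projection, $P$ lies within $r'=2r_B(x_0)\le2D$ of $x_0$.

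Let $j^*$ be the largest $j\le J_1$ with $s_j\ge4\lambda r'$. Since $s_1=8\lambda D$, we have $j^*\ge1$.

**Claim 3.** *Except with probability $2^{-k}$, either a failure occurs, or some run has at least $B/2$ points of $P$ in its level-$j^*$ classes.*

*Proof.* Fix a run and a point $x\in P$. Index by $t$ the $hj^*$ branching votes at levels $j(t)<j^*$, and put $i(t)=j^*-j(t)\ge1$.

Let $R_t(x)$ be $R(x,x_0)$ for the variations offered to the part containing $x$. Set $R_t(x)=0$ instead if $x$ has already been discarded, or if its distance from the probe is less than $s_{j(t)}/2$.

In the remaining case, $\|x-z'\|\ge2^{i(t)+1}\lambda r'$. Since $\sqrt{\log L_b}\le2\lambda$, Claim 1(b) applies with $\alpha\le2^{-i(t)}$. Hence
$$Y(x):=\sum_ti(t)R_t(x)\qquad\text{satisfies}\qquad\mathbb EY(x)\le Ch\sum_{i\ge1}i2^{-i}=:C_1h .$$

Call $x$ *typical* if $Y(x)\le8C_1h$. By two applications of Markov's inequality, with probability at least $1/2$ the run has at most $B/4$ atypical points in $P$. The runs are independent, so except with probability $2^{-k}$ some run has this property. Consider such a run, and assume there is no failure.

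The number of nonnegative integer sequences $(R_t)$ with $\sum_ti(t)R_t\le8C_1h$ is at most
$$e^{8C_1h}\prod_t\sum_{R\ge0}e^{-i(t)R}\le e^{8C_1h}\prod_{i\ge1}(1-e^{-i})^{-h}\le e^{(8C_1+1)h}\le N^{C/\lambda^2}.$$
The last step uses $h\le(A+2)\log N/\lambda^2$.

Two points with the same sequence stay in the same part until it is discarded. Indeed, while they are together they see the same variations, equal ranks give equal $I$, and (E4) gives equal votes.

By (E2), a discarded part has at most $3H/2$ members. So at most $\frac32HN^{C/\lambda^2}$ typical points are discarded before level $j^*$. By (1) and (4), this is at most $B/4$. At least $B/2$ points of $P$ remain. ∎

For large $A$ we have $N2^{-k}\le1/(2N)$. So with probability at least $1-1/N$, there is no failure and every $x_0\in S$ has a run as in Claim 3. Assume this from now on.

**Merging.** Write $s=s_{j^*}$, so that $r'\le s/4$. In the run from Claim 3, consider the level-$j^*$ classes that meet $P$. By $(\star)$, their samples are within $5s/4$ of $x_0$, hence within $3s$ of each other. Their total weight is at least $\frac23\cdot\frac B2\ge\frac B4$.

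The ball of radius $4s$ around any of these samples is therefore certified, and it contains $x_0$. It meets, or is, a kept ball of some radius $4s_j\le4s$. Let $G$ be the members of that kept ball. They are within $16s$ of $x_0$ after projection. By (E1), in the original space they are within $32s$ of $x_0$ and have diameter at most $16s_j$.

**Stage 2.** By (1) and (4), $|G|\ge B/8\ge\sigma_2\Lambda/\kappa$. Also $n\ge\log^3L$, and $G$ is within $D$ of $z_0$. The stopping rule ensures the diameter condition of Claim 2 at every scale used. By induction over the scales and (E6), the final sample is within $16\Lambda s_j/\kappa$ of all of $G$. Hence
$$\operatorname{dist}(x_0,Z)\le32s+16\Lambda s/\kappa\le48\Lambda s/\kappa .$$
If $j^*=J_1$, this is at most $\eta$. Otherwise $s<8\lambda r'=16\lambda r_B(x_0)$. This proves (2).

Finally, if a ball of radius $r$ contains $B$ private points, each of them has $r_B\le2r$ and is within $r$ of the center. So (2) implies cluster discovery. ∎

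### A.4 Proof of Corollary 2

Work on the event above, and let $\mathcal P^*$ be the normalized noiseless histogram on $Z$. Send each private point to its nearest sample. By (2) and Minkowski's inequality,
$$W_p(S,\mathcal P^*)\le C\lambda\Lambda\|r_B\|_p+\eta\qquad\text{for all }p\in[1,\infty].$$

By (E2), the final counts have total error at most $|Z|\sigma_3\sqrt k$. After normalization,
$$\mathrm{TV}(\mathcal P,\mathcal P^*)\le\frac{|Z|\sigma_3\sqrt k}{|S|}\le\frac{C\sqrt{\log N}}{\mu B}.$$
Claim 2 applies to every Stage 2 class exactly as it did to $G$. So each sample is within $D$ of a private point, and $Z$ has diameter at most $3D$. Thus $W_p(\mathcal P,\mathcal P^*)\le3D\cdot\mathrm{TV}^{1/p}$, which gives the first statement.

Under multiplicity $B$, we have $r_B\equiv0$ and the true counts are multiples of $B$. By (1), $\sigma_3\sqrt k<B/2$, so rounding recovers $\mathcal P^*$ exactly. ∎

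## B Proof of Theorem 3

It suffices to prove the two terms separately.

**The first term.** Let $y$ be uniform in $\Omega$, and let $S$ consist of $B$ copies of $y$. The output must come within $\eta$ of $y$ with probability at least $2/3$. If the algorithm receives pure noise instead, this happens with probability at most $N(2\eta/D)^d$.

By the chain rule, the relative entropy between the two experiments is $\frac12B^2\,\mathbb E\sum_t\|F_t(y)\|^2\le B^2\mu^2/2$. Data processing gives
$$B^2\mu^2/2\ge\tfrac23\big(d\log(D/2\eta)-\log N\big)-\log2\ge c\,dJ .$$

**The second term: construction.** Let $q=\lceil8\log(10N)\rceil\le d$. Translate and rescale so that $\Omega$ has center $0$ and radius $\sqrt q$. It then contains the cube $\{\pm1\}^q$, and $\eta\le\sqrt q/4$.

Choose an absolute constant $c_1\in(0,1)$ so that at most $N^{1/8}$ subsets of $[q]$ have size at most $c_1\log N$. This is possible because $q=O(\log N)$. Put
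$$c_2=\frac{c_1}{640},\qquad\beta=\frac1{1280\lambda^2},\qquad\rho=1-2\beta,\qquad K=\big\lfloor\min\{\mu^{-2},\,c_2N^{c_2/\lambda^2}\}\big\rfloor .$$
If $K=0$, then $\min\{1/\mu,N^{c_2/(2\lambda^2)}\}=O(1)$, and the first term suffices. Otherwise let
$$g=\lfloor1/(\mu\sqrt K)\rfloor\ge1,\qquad m=\lfloor N/(gK)\rfloor .$$
Since $gK\le\sqrt K/\mu\le N^{5/8}$, we have $m\ge N^{3/8}/2$.

The dataset has $K$ blocks. Block $b$ consists of cube points $X_{b,1},\dots,X_{b,m}$, each repeated $g$ times. Let $y$ be uniform on the cube, and consider two experiments.

- In the *null* experiment, all the $X_{b,i}$ are uniform and independent of each other and of $y$.
- In the *planted* experiment, each $X_{b,1}$ is instead obtained from $y$ by flipping every coordinate independently with probability $\beta$.

We reveal more than the algorithm sees. In round $t$, block $b$ reports $g\sum_iF_t(X_{b,i})+\mathcal N(0,I/K)$, and the algorithm receives the sum of the reports. This sum has the correct distribution. Let $V$ be the transcript of all reports.

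**Claim 4.** *For any fixed randomness of the algorithm, the laws of $(y,V)$ in the two experiments are within total variation distance $1/10$.*

*Proof.* The transcript determines the queries. So its density given the data factors as $p(V\mid X)=\prod_bf_b(V,X_b)$, where $f_b$ is symmetric in the points of block $b$.

In the null experiment, let
$$u_b(x)=\frac{p(V\mid X_{b,1}=x)}{p(V)}$$
be the posterior density of $X_{b,1}$ relative to the uniform measure. Let $T_\rho$ be the noise operator on the cube, which multiplies the Fourier coefficient at $U\subseteq[q]$ by $\rho^{|U|}$. By the factorization, the likelihood ratio of the planted to the null experiment is
$$\prod_{b=1}^K(T_\rho u_b)(y).$$
All expectations below refer to the null experiment.

*Individual coefficients.* For $U\ne\emptyset$, let $\chi_U(x)=\prod_{i\in U}x_i$. Symmetry within the block gives
$$\hat u_b(U)=\mathbb E[\chi_U(X_{b,1})\mid V]=\mathbb E\Big[\frac1m\sum_i\chi_U(X_{b,i})\ \Big|\ V\Big].$$
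By Jensen's inequality, $\mathbb E\,\hat u_b(U)^2\le1/m$.

*Their sum.* Suppose $X$ and $X'$ differ only in $X_{b,1}$, with values $x$ and $x'$. Complete the square in each round. This shows that $p(V\mid X)^2/p(V\mid X')$ is a probability density in $V$ multiplied by
$$\exp\Big(Kg^2\sum_t\|F_t(x)-F_t(x')\|^2\Big)\le e^{4Kg^2\mu^2}\le e^4 .$$
The function $(p,p')\mapsto p^2/p'$ is jointly convex. Averaging over $x'$ and the other points therefore gives $\mathbb E\,u_b(x)^2\le e^4$ for every $x$. By Parseval's identity, $\sum_U\mathbb E\,\hat u_b(U)^2\le e^4$.

*Combining the bounds.* Use the first bound for $|U|\le c_1\log N$ and the second for larger $U$:
$$\mathbb E\big((T_\rho u_b)(y)-1\big)^2=\sum_{U\ne\emptyset}\rho^{2|U|}\,\mathbb E\,\hat u_b(U)^2\le\frac{N^{1/8}}m+e^4N^{-4\beta c_1}\le64N^{-2c_2/\lambda^2}.$$
For nonnegative numbers $a_b$ we have $(1-\prod_ba_b)_+\le\sum_b|1-a_b|$. The total variation distance is thus
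$$\mathbb E\Big(1-\prod_b(T_\rho u_b)(y)\Big)_+\le8KN^{-c_2/\lambda^2}\le8c_2\le\frac1{10}.\qquad∎$$

**Conclusion.** A point within $\sqrt q/2$ of $y$ agrees with $y$ in sign on at least $3q/4$ coordinates. In the null experiment, the output is independent of $y$. By Hoeffding's inequality, it contains such a point with probability at most $Ne^{-q/8}\le1/10$. By Claim 4, the probability in the planted experiment is at most $1/5$.

Each planted point differs from $y$ in more than $20\beta q$ coordinates with probability at most $1/20$. So with probability at least $9/10$, at least half of the planted points lie within
$$r=2\sqrt{20\beta q}=\frac{\sqrt q}{4\lambda}$$
of $y$. That ball then contains at least $gK/2$ private points.

If $B\le gK/2$, the output would come within $\lambda r+\eta\le\sqrt q/2$ of $y$ with probability at least $\frac9{10}\cdot\frac23>\frac15$, a contradiction. Therefore
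$$B>\frac{gK}2\ge\frac{\sqrt K}{4\mu}\ge\frac c\mu\min\{N^{c_2/(2\lambda^2)},\,1/\mu\}.\qquad∎$$
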